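# A Short Proof of the Convergence Rates of Iterative Plug-in Bandwidths in Image Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the rates stated by Friederichs (2002) for iterative plug-in bandwidths in bivariate kernel regression. The setting is a four times continuously differentiable regression function with nondegenerate curvature, bounded eighth error moments, sufficiently accurate variance estimators and no boundary effects. Relative to the best small bandwidths, the error consists of a nonrandom part $O(n^{-1/6})$ and a random part, which is $O_P(n^{-1/2})$ for global and $O_P(n^{-1/4})$ for local bandwidths.

Two conditions missing from the original statement are used. The cell areas have to follow the design density up to a relative error $O(n^{-1/6})$, and in the global case the weight function is twice continuously differentiable. Examples show that neither condition can be dropped, and rates without them are also proved.

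**Key words:** bivariate kernel regression, iterative plug-in, local bandwidths, contraction, Morrey's inequality

## 1 Introduction

This article deals with the automatic choice of two bandwidths for smoothing a noisy image. The optimal bandwidths depend on second derivatives, whose estimation again requires bandwidths. Gasser et al. (1991) proposed to iterate, estimating the derivatives with an inflated version of the current bandwidth. The method was extended to local bandwidths by Brockmann et al. (1993) and to two dimensions by Herrmann et al. (1995), where a proof for global bandwidths is sketched. Friederichs (2002, Theorem 4.1) states rates for both global and local bivariate bandwidths.

Her proof splits the squared derivative estimators into five terms. It handles the random bandwidths by fine grids and by the inequalities of Whittle (1960) for linear and quadratic forms, with moments of arbitrarily high order. This loses a factor $n^\eta$, $\eta>0$, against the stated random terms. Moreover, the exact and the asymptotic optimum are compared only up to a relative error $o(1)$, or $O(n^{-1/12})$ for equidistant design.

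Here, every estimate is made for the linear estimator, as a function of the rescaled bandwidth. The bias has a Lipschitz constant as small as the bias bound itself, and the noise is controlled by one application of Morrey's inequality. After four steps the iteration is therefore a nonrandom contraction with factor $O(n^{-1/6})$, perturbed by noise of the stated size. No grids and no inequality for quadratic forms are needed, no factor $n^\eta$ is lost, and the global and the local case are treated together.

Several ingredients are known. Kernel estimators were studied as processes in the rescaled bandwidth by Krieger and Pickands (1981), Abramson (1982) and Müller and Stadtmüller (1987). Bounding a process by a Sobolev embedding is a standard way to prove Kolmogorov's continuity criterion. For plug-in iterations viewed as fixed point searches see Beran and Feng (2002). The two phases of the iteration, the gain of $n^{-1/6}$ per step and the transfer of derivatives to the weight function already occur in Friederichs (2002). None of the results of these papers is assumed.

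Section 2 contains two lemmas and the expansion of the optimal bandwidths. The algorithm is recalled in Section 3. In Section 4 the theorem is proved, followed by the counterexamples, a smoothed variant of the local rule and asymptotic normality.

## 2 Bivariate Kernel Regression

### 2.1 Definitions and Assumptions

The data are
$$Z_k=r(p_k)+\epsilon_k,\qquad k=1,\dots,n,$$
with fixed design points $p_k$ in a compact set $A\subset\mathbb R^2$ of Lebesgue measure $\lambda(A)=1$. The following is assumed throughout.

- In the interior of $A$, $r$ is of class $C^4$, and the design density $f$ and the variance function $\sigma^2$ are positive and of class $C^2$. Put $r_j=\partial_j^2r$ for $j=1,2$, and $s=\sigma^2/f$.
- $A$ is partitioned into cells $A_k\ni p_k$ of diameter at most $Cn^{-1/2}$, and
$$\Delta_n:=\max_k|n\lambda(A_k)-1/f(p_k)|\longrightarrow0.$$
For equidistant design $\Delta_n=0$.
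- The errors are independent, with mean $0$, variance $\sigma^2(p_k)$ and uniformly bounded eighth moments.
- The kernels $K,K_1,K_2$ are Lipschitz on $\mathbb R^2$, even in each variable and zero outside the unit disc. Further, $\int K=1$ and $\int z_1^2K=\int z_2^2K=\mu\ne0$. All moments of $K_j$ of degree at most three vanish, except $\int z_j^2K_j=2$. Put $M=\int K^2$.
- The weight function $v\ge0$ is continuous with $\int v=1$. Its support, and the point $x_0$ at which local bandwidths are studied, lie in the interior of $A$.

Vectors are multiplied and divided componentwise. Let $Z$, $\tilde r$ and $e$ be the step functions with values $Z_k$, $r(p_k)$ and $\epsilon_k$ on $A_k$, and zero outside $A$. The Gasser-Müller estimators of $r$ and $r_j$ are
$$\hat r(x;b)=\int K(z)Z(x+bz)\,dz,\qquad \hat r_j(x;b)=D_j^bZ(x),$$
where
$$D_j^b\phi(x)=b_j^{-2}\int K_j(z)\phi(x+bz)\,dz .$$
The operator $D_j^b$ is symmetric on $L^2(\mathbb R^2)$, and $D_j^bP=\partial_j^2P$ for polynomials $P$ of degree at most three.

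The letters $c,C$ denote positive constants independent of $n$, and $O$-terms are nonrandom. Bounds are uniform for $x$ in compact subsets of the interior of $A$. A *box* is a product of nondegenerate compact intervals. For a function $F$ on a box $\Theta$, the notation
$$F=O_L(a)$$
means that both $\sup|F|$ and the Lipschitz constant of $F$ are at most $Ca$. Clearly $O_L(a)O_L(a')=O_L(aa')$. Finally,
$$\|F\|_\Theta=\sup_\theta|F(\theta)|+\sup_{\theta\ne\theta'}\frac{|F(\theta)-F(\theta')|}{|\theta-\theta'|^{1/2}} .$$

### 2.2 Expansion of the Kernel Estimators

Morrey's inequality (Adams and Fournier, 2003, Theorem 4.12) is used in the following form. If $F$ is Lipschitz on a box $\Theta$ of dimension at most four, then
$$\|F\|_\Theta^8\le C_\Theta\int_\Theta\big(|F|^8+|\nabla F|^8\big).\tag{1}$$

**Lemma 2.1** *Let $\Theta$ be such a box, and let $\phi_\theta\in L^2(A)$ be nonrandom with $\|\phi_\theta\|_2\le a$ and $\|\phi_\theta-\phi_{\theta'}\|_2\le a|\theta-\theta'|$. Then $X(\theta)=\int\phi_\theta e$ satisfies*
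$$\mathbb E\|X\|_\Theta^8\le C(an^{-1/2})^8 .$$

**Proof:** For $\gamma\in\mathbb R^n$ one has $\mathbb E(\sum\gamma_k\epsilon_k)^8\le C|\gamma|^8$. Indeed, after expanding, all terms in which some index occurs exactly once vanish, and $\sum|\gamma_k|^p\le|\gamma|^p$ for $p\ge2$.

Now $X(\theta)=\sum\gamma_k(\theta)\epsilon_k$ with $\gamma_k(\theta)=\int_{A_k}\phi_\theta$. By the Cauchy-Schwarz inequality and $\lambda(A_k)\le C/n$, the vector $\gamma(\theta)$ is $O_L(an^{-1/2})$ in the Euclidean norm. So it and, almost everywhere, its partial derivatives have length $O(an^{-1/2})$. Take expectations in (1). ■

The basic device is to put the bandwidth into the kernel. Let $Q\subset(0,\infty)^2$ be a box and $\theta=(t,w)\in\Theta=Q\times[-1,1]^2$. The shift $w$ is needed only in Section 4.3, and $(t,0)$ is abbreviated to $t$. For $L\in\{K,K_1,K_2\}$,
$$\int L(z)\phi(x+hw+htz)\,dz=\int L_\theta(z)\phi(x+hz)\,dz,\qquad L_\theta(z)=\frac{L((z-w)/t)}{t_1t_2}.\tag{2}$$
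As a function of $\theta$, $L_\theta(z)$ is $O_L(1)$ uniformly in $z$, and it vanishes for $|z|>C$. Hence *the integral (2) is $O_L(a)$ whenever $\phi(u)=O_L(a)$ uniformly for $|u-x|\le Ch$.* No smoothness in $u$ is required. If $\phi$ does not depend on $\theta$, the condition is just $\phi=O(a)$.

This will be applied to $\tilde r-P$, where $P$ is the cubic Taylor polynomial of $r$ at $x$. For $u$ near $x$,
$$(\tilde r-P)(u)=O(|u-x|^4+n^{-1/2}).\tag{3}$$

**Lemma 2.2** *Let $h\to0$ and $\sqrt n\,h\to\infty$.*

*a) With a nonrandom $\beta_j$ and with $\xi_j(x;\theta)=D_j^{ht}e(x+hw)$,*
$$\hat r_j(x+hw;ht)=r_j(x)+h\,w\cdot\nabla r_j(x)+\beta_j(x;\theta)+\xi_j(x;\theta),$$
$$\beta_j(x;\cdot)=O_L(h^2+h^{-2}n^{-1/2}),\qquad \mathbb E\|\xi_j(x;\cdot)\|_\Theta^8\le C(nh^6)^{-4}.$$

*b) For $L,L'\in\{K,K_1,K_2\}$ and $t\in Q$,*
$$nh^2\operatorname{cov}\Big(\int L(z)e(x+htz)\,dz,\int L'(z)e(x+htz)\,dz\Big)=\frac{s(x)}{t_1t_2}\int LL'+O_L(h+\Delta_n)+O\Big(\frac1{\sqrt n\,h}\Big).$$

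**Proof:** a) Apply $D_j^{ht}$ to $Z=P+(\tilde r-P)+e$. The polynomial gives the first two terms. The second summand gives $\beta_j$, which is bounded by (2) and (3). Finally, $\xi_j=\int\phi_\theta e$ with
$$\phi_\theta(u)=t_j^{-2}h^{-4}(K_j)_\theta\big((u-x)/h\big).$$
This is $O_L(h^{-4})$ and vanishes for $|u-x|>Ch$, so Lemma 2.1 applies with $a=Ch^{-3}$.

b) Put $\phi(u)=h^{-2}L_t((u-x)/h)$ and $\psi(u)=h^{-2}L'_t((u-x)/h)$. On $A_k$, let $\bar\phi$ be the average of $\phi$ over $A_k$ and let $s_n=n\lambda(A_k)\sigma^2(p_k)$. The left-hand side equals $h^2\int s_n\bar\phi\psi$. Since $\bar\phi-\phi=O(h^{-3}n^{-1/2})$ and $\int|\psi|=O(1)$, this is
$$\int s_n(x+hz)L_t(z)L'_t(z)\,dz+O(h^{-1}n^{-1/2}).$$
Here $s_n(x+hz)=s(x)+O(h+\Delta_n)$ does not depend on $t$, and $L_tL'_t=O_L(1)$. ■

### 2.3 Optimal Bandwidths

Let $\nu$ be the measure $v(x)\,dx$ (*global case*) or the unit mass at $x_0$ (*local case*). Then
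$$R_n(b)=\int\mathbb E\big(\hat r(x;b)-r(x)\big)^2\,d\nu(x)$$
is the MISE or the MSE. Let $b_{MISE}$ or $b_{MSE}$ be any minimizer of $R_n$ on $[\frac1{2\sqrt n},b_0]^2$, where $b_0$ is a sufficiently small constant. The upper bound excludes boundary effects and accidental zeros of the bias at large bandwidths. Put
$$I_{jl}=\int r_jr_l\,d\nu,\qquad S=\int s\,d\nu .$$

Let $\mathcal C$ be the open cone of symmetric $2\times2$ matrices $J$ with $J_{11}>0$, $J_{22}>0$ and $\sqrt{J_{11}J_{22}}+J_{12}>0$. It contains all positive definite matrices. In the local case $I\in\mathcal C$ means $r_1(x_0)r_2(x_0)>0$. On $\mathcal C\times(0,\infty)$ define $\Phi=(\Phi_1,\Phi_2)$ by
$$\Phi_1(J,S)=\Big(\frac{J_{22}}{J_{11}}\Big)^{1/8}\bigg(\frac{MS}{\mu^2(\sqrt{J_{11}J_{22}}+J_{12})}\bigg)^{1/6},\qquad \Phi_2=\Big(\frac{J_{11}}{J_{22}}\Big)^{1/4}\Phi_1 .$$
This map is smooth, and $\Phi(aJ,S)=a^{-1/6}\Phi(J,S)$ for $a>0$. For $I\in\mathcal C$ put $t^*=\Phi(I,S)$ and $b_{ASY}=n^{-1/6}t^*$.

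**Proposition 2.3** *If $I\in\mathcal C$, every minimizer $b$ of $R_n$ on $[\frac1{2\sqrt n},b_0]^2$ satisfies*
$$n^{1/6}b=t^*+O(n^{-1/6}+\Delta_n).$$

**Proof:** Let $h=n^{-1/6}$. The bias of $\hat r(x;b)$ is
$$\frac\mu2\big(b_1^2r_1(x)+b_2^2r_2(x)\big)+\int K(z)(\tilde r-P)(x+bz)\,dz.\tag{4}$$
For $b=ht$ the integral is $O_L(h^3)$ by (2) and (3). Together with Lemma 2.2b this gives, on every box in $(0,\infty)^2$,
$$h^{-4}R_n(ht)=R(t)+O_L(h+\Delta_n)+O(h^2),\qquad R(t)=\frac{\mu^2}4\sum_{j,l}I_{jl}t_j^2t_l^2+\frac{MS}{t_1t_2}.\tag{5}$$
In particular, a minimizer $b$ has $R_n(b)\le Ch^4$.

Next, $b/h$ is confined to a fixed box. Since $I\in\mathcal C$,
$$\sum_{j,l} I_{jl}b_j^2b_l^2=\big(\sqrt{I_{11}}\,b_1^2-\sqrt{I_{22}}\,b_2^2\big)^2+2\big(\sqrt{I_{11}I_{22}}+I_{12}\big)b_1^2b_2^2\ge c|b|^4 .$$
For small $b_0$, (3) and (4) therefore give $\sqrt{R_n(b)}\ge c|b|^2-Cn^{-1/2}$, so $|b|\le Ch$. The weights of the $Z_k$ in $\hat r(x;b)$ sum to one. At most $Cnb_1b_2$ of them are nonzero, because the corresponding cells have area at least $c/n$ and lie in a rectangle with sides $Cb_1$, $Cb_2$. By the Cauchy-Schwarz inequality the variance is at least $c/(nb_1b_2)$, so $b_1b_2\ge ch^2$. Thus $t=b/h$ lies in a fixed box.

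The equation $\nabla R(t)=0$ reads
$$I_{11}t_1^4=I_{22}t_2^4,\qquad \mu^2\big(\sqrt{I_{11}I_{22}}+I_{12}\big)(t_1t_2)^3=MS,$$
and it is solved by $t^*$. In the variables $u_j=t_j^2$, $R$ is a positive semidefinite quadratic form plus $MS(u_1u_2)^{-1/2}$, so its Hessian is positive definite. With (5) and $R_n(ht)\le R_n(ht^*)$ it follows that
$$c|t-t^*|^2\le R(t)-R(t^*)\le C(h+\Delta_n)|t-t^*|+Ch^2 .$$
Hence $|t-t^*|=O(h+\Delta_n)$. ■

## 3 Iterative Plug-in Bandwidth Selection

The algorithm requires preliminary estimators $\hat S_v$ of $S_v=\int vs$ and $\hat s(x_0)$ of $s(x_0)$. As in Friederichs (2002), it is assumed that
$$\hat S_v=S_v+O(n^{-1/6})+O_P(n^{-1/2}),\qquad \hat s(x_0)=s(x_0)+O(n^{-1/6})+O_P(n^{-1/4}).\tag{6}$$
They may depend on the data in any way. Let $\hat S$ be the one belonging to $\nu$, and put
$$\hat I_{jl}(b)=\int\hat r_j(x;b)\hat r_l(x;b)\,d\nu(x).$$
With the inflation factor $n^{1/12}$, one iteration is
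$$\hat b^{(i)}=n^{-1/6}\,\Phi\big(\hat I(n^{1/12}\hat b^{(i-1)}),\hat S\big).\tag{7}$$

**Start.** Set $\hat b^{(0)}=(n^{-1/2},n^{-1/2})$.

**Steps 1 to 4.** Apply (7) with $d\nu=v\,dx$.

**Later steps.** For global bandwidths, continue in the same way. For local bandwidths, continue with the unit mass at $x_0$.

The components of $\hat b^{(i)}$ are truncated to $[\frac1{2\sqrt n},\frac12]$, and any convention may be used where $\Phi$ is undefined. The proof shows that both provisions are inactive with probability tending to one.

Written out, the local step at a point $y$ is
$$\hat b_j^{(i)}(y)=\Big(\frac{M\hat s(y)}{n\mu^2q_j(y)}\Big)^{1/6},\qquad q=\Psi(\hat r_1,\hat r_2):=\Big(\frac{2|\hat r_1|^{5/2}}{|\hat r_2|^{1/2}},\frac{2|\hat r_2|^{5/2}}{|\hat r_1|^{1/2}}\Big),\tag{8}$$
where $\hat r_j=\hat r_j(y;n^{1/12}\hat b^{(i-1)}(y))$. The rules (7) and (8), with exact integrals, are the ones analysed in the original proof. Friederichs also smooths $q$, and this variant is treated in Section 4.3.

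## 4 Asymptotic Properties of the Bandwidth Estimators

### 4.1 Rates of Convergence

**Theorem 4.1** *Under the assumptions of Section 2.1 and (6), the following holds for $j=1,2$.*

*a) If in the global case $I_{11}\ne0$, $I_{22}\ne0$ and $\sqrt{I_{11}I_{22}}+I_{12}\ne0$, and if $v\in C^2$, then*
$$\hat b_j^{(7)}=b_{j,MISE}\Big(1+O(n^{-1/6}+\Delta_n)+O_P(n^{-1/2})\Big).$$
*If $v$ is only continuous, this holds with $O_P(n^{-1/3})$ as the last term.*

*b) If $r_1(x_0)r_2(x_0)>0$, then*
$$\hat b_j^{(6)}(x_0)=b_{j,MSE}(x_0)\Big(1+O(n^{-1/6}+\Delta_n)+O_P(n^{-1/4})\Big).$$

*In both parts $\Delta_n$ can be omitted if the exact optimum is replaced by $b_{j,ASY}$.*

For $\Delta_n=O(n^{-1/6})$, and $v\in C^2$ in a), these are exactly the rates stated by Friederichs. Her proof also differentiates $vr_j$ twice.

**Proof:** In both cases the hypothesis says $I\in\mathcal C$, because $|I_{12}|\le\sqrt{I_{11}I_{22}}$.

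*(i) The first four steps.* Let $h_i=n^{(i-6)/12}$. It is shown by induction that, for $i=0,\dots,4$, $\hat b^{(i)}/h_i$ converges in probability to a nonrandom point of $(0,\infty)^2$. This is trivial for $i=0$.

In step $i$ put $h=h_i$ and $\kappa=\sqrt n\,h^3=n^{(i-4)/4}\le1$. By induction, the inflated bandwidth is $h\hat t$, where $\hat t$ tends in probability to some $t$. Let $Q$ be a box with $t$ in its interior, and put
$$U_j(x)=\kappa r_j(x)+\kappa\xi_j(x;t).$$
If $\hat t\in Q$, Lemma 2.2a gives
$$|\kappa\hat r_j(x;h\hat t)-U_j(x)|\le Ch+\kappa\|\xi_j(x;\cdot)\|_Q\,|\hat t-t|^{1/2}.$$
The variables $\kappa\|\xi_j(x;\cdot)\|_Q$ have bounded eighth moments. So the right-hand side tends to zero in $L^2(v\,dx)$, in probability.

The vectors $U(x)$ have bounded fourth moments. For $|x-x'|>Ch$, $U(x)$ and $U(x')$ involve different errors and are independent. Hence $\operatorname{var}\int vU_jU_l=O(h^2)$. The expectation of $\int vU_jU_l$ is given by Lemma 2.2b. Therefore, in probability,
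$$\kappa^2\hat I_{jl}(h\hat t)\longrightarrow\Gamma_{jl}:=\mathbf 1_{\{i=4\}}\int vr_jr_l+S_v\Sigma_{jl}(t),\qquad \Sigma_{jl}(t)=\frac{\int K_jK_l}{t_1t_2\,t_j^2t_l^2}.\tag{9}$$
By their moment conditions $K_1$ and $K_2$ are linearly independent. So $\Sigma(t)$ is positive definite, and so is $\Gamma$. The homogeneity of $\Phi$ now gives
$$\hat b^{(i)}/h=\Phi\big(\kappa^2\hat I(h\hat t),\hat S_v\big)\longrightarrow\Phi(\Gamma,S_v)$$
in probability, which completes the induction.

*(ii) The noise in the later steps.* From now on $h=n^{-1/12}$ and $\hat t^{(i)}=n^{1/6}\hat b^{(i)}$ for $i\ge4$, so the inflated bandwidths are $h\hat t^{(i)}$. Fix a box $Q$ containing $t^*$ and the limit of $\hat t^{(4)}$ in its interior. Let $\rho_n$ be the claimed random rate, that is $n^{-1/2}$, $n^{-1/3}$ or $n^{-1/4}$. Put $m_j(x;t)=r_j(x)+\beta_j(x;t)$. Since $\beta_j=O_L(h^2)$,
$$J(t):=\Big(\int m_jm_l\,d\nu\Big)_{j,l}=I+O_L(n^{-1/6}).$$
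By Lemma 2.2a, $\mathbb E\int\|\xi_j\|_Q\|\xi_l\|_Q\,d\nu=O(n^{-1/2})$. Hence, uniformly in $t\in Q$,
$$\hat I_{jl}(ht)=J_{jl}(t)+\Lambda_{jl}(t)+\Lambda_{lj}(t)+O_P(n^{-1/2}),\qquad \Lambda_{jl}=\int m_l\,\xi_j\,d\nu.\tag{10}$$
Moreover,
$$\|\Lambda_{jl}\|_Q=O_P(\rho_n).\tag{11}$$
In the local case this is immediate from Lemma 2.2a. In the global case the symmetry of $D_j^{ht}$ gives
$$\Lambda_{jl}(t)=\int e\,D_j^{ht}(vm_l).$$
If $v\in C^2$, then on each disc of radius $Ch$ the function $vm_l=vr_l+v\beta_l$ is an affine function plus $O_L(h^2)$. As $D_j^{ht}$ annihilates affine functions, (2) yields $D_j^{ht}(vm_l)=O_L(1)$ uniformly on $A$. If $v$ is only continuous, (2) still yields $O_L(h^{-2})$. In both situations Lemma 2.1 gives (11).

*(iii) The contraction.* By (6), $\hat S=S_n+O_P(\rho_n)$ with a nonrandom $S_n=S+O(n^{-1/6})$. Since $\Phi$ is smooth near $(I,S)$, the nonrandom map
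$$F_n(t):=\Phi(J(t),S_n)=t^*+O_L(n^{-1/6})$$
is a contraction of $Q$ into itself for large $n$. Its fixed point satisfies $\tau_n=t^*+O(n^{-1/6})$.

If $\hat t^{(i)}\in Q$ with probability tending to one, then (10) and (11) give
$$\hat t^{(i+1)}=F_n(\hat t^{(i)})+O_P(\rho_n).$$
So $\hat t^{(i+1)}$ also lies in $Q$ with probability tending to one, and
$$|\hat t^{(i+1)}-\tau_n|\le Cn^{-1/6}|\hat t^{(i)}-\tau_n|+O_P(\rho_n).$$
By (i) this can be started at $i=4$. For every fixed $k$ it follows that
$$\hat t^{(4+k)}=\tau_n+O_P(n^{-k/6}+\rho_n).\tag{12}$$
Taking $k=3$ in the global and $k=2$ in the local case proves the assertions for $b_{ASY}$. Proposition 2.3 transfers them to $b_{MISE}$ and $b_{MSE}$. ■

### 4.2 The Conditions on the Design and the Weight Function

In both examples $A=[0,1]^2$, $n=\ell^2$, $f\equiv1$ and $r(x)=|x|^2/2$. The errors are standard normal, and $\hat S=S=1$. Thus $r_1=r_2=1$ and $I\in\mathcal C$.

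**Example 4.2** *The term $\Delta_n$ cannot be omitted from Theorem 4.1.*

Divide $A$ into $\ell$ equal rows. Divide the left half into $\ell_1=\lceil\frac\ell2(1+1/\log\ell)\rceil$ equal columns and the right half into $\ell-\ell_1$ equal columns. Then $\Delta_n$ is of exact order $1/\log n$. Let $x_0$ and the support of $v$ lie in the open left half.

For small $b_0$, $R_n$ coincides with the risk of an equidistant design with $N=2\ell_1\ell$ points. By Proposition 2.3 its minimizers are $N^{-1/6}(t^*+O(n^{-1/6}))$. By Theorem 4.1 the estimators are $n^{-1/6}(t^*+O_P(n^{-1/6}))$. So the relative error is of exact order $1/\log n$.

**Example 4.3** *For continuous $v$ the random term in Theorem 4.1a need not be $O_P(n^{-1/2})$.*

Take the equidistant design, and let $v$ be a product of two tent functions. Then the distribution $(\partial_1^2-\partial_2^2)v$ is a nonzero measure carried by line segments, so it is not in $L^2$.

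Suppose that the random term were $O_P(n^{-1/2})$. Since $(\Phi_2/\Phi_1)^4=J_{11}/J_{22}$, there would be nonrandom $c_n\to1$ with
$$(\hat I_{11}-c_n\hat I_{22})(h\hat t^{(6)})=O_P(n^{-1/2}).$$
By (12), $\hat t^{(6)}=\tau_n+O_P(n^{-1/3})$. Replacing $\hat t^{(6)}$ by $\tau_n$ in (10) therefore changes $J$ and, by (11), $\Lambda$ only by $O_P(n^{-1/2})$. Hence $\int\phi_ne$ is a constant plus $O_P(n^{-1/2})$, where
$$\phi_n=D_1^{h\tau_n}(vm_1)-c_nD_2^{h\tau_n}(vm_2),\qquad m_j=m_j(\cdot\,;\tau_n).$$
This variable is normal with variance $\|\bar\phi_n\|_2^2/n$, the bar denoting cell averages. So $\bar\phi_n$ is bounded in $L^2$. But for every smooth test function $\psi$, by the symmetry of $D_j^{h\tau_n}$,
$$\int\bar\phi_n\psi=\int\phi_n\psi+O(h^{-2}n^{-1/2})\longrightarrow\int v\,(\partial_1^2-\partial_2^2)\psi .$$
This forces $(\partial_1^2-\partial_2^2)v\in L^2$, a contradiction.

### 4.3 Smoothing of the Local Rule

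To avoid peaks in the bandwidth function, Friederichs replaces $q_j$ in (8) by $\max(q_j,\tilde q_j)$, where $\tilde q$ is $q$ smoothed with the previous bandwidths. The smoother is taken here to be
$$\tilde q(y)=\int K(z)\,q\big(y+\hat b^{(i-1)}(y)z\big)\,dz .$$
The result at $x_0$ now depends on $\hat s$ at neighbouring points, so some control of these values is required.

**Proposition 4.4** *Theorem 4.1b holds for the smoothed rule if, in addition, for every $C$*
$$\sup_{|y-x_0|\le Cn^{-1/6}}|\hat s(y)-s(x_0)|=O_P(n^{-1/12}).$$

The condition follows from (6) if $\hat s$ does not depend on $y$.

**Proof:** Let $h=n^{-1/12}$. All bounds are uniform in $|y-x_0|\le Ch^2$, for every $C$. Lemma 2.2a is applied at $x_0$ with $w=(y-x_0)/h=O(h)$.

In step 5 it shows that $q(y)$, and hence $\tilde q(y)$, equals $\Psi(r_1(x_0),r_2(x_0))+O_P(h^2)$. Therefore $\hat t^{(5)}(y)=t^*+O_P(h)$. In step 6 the parameter $\theta$ is thus $(t^*,0)+O_P(h)$. Since $\beta_j=O_L(h^2)$,
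$$\hat r_j\big(y;h\hat t^{(5)}(y)\big)=m_j(x_0;t^*)+(y-x_0)\cdot\nabla r_j(x_0)+O_P(h^3).$$
By Taylor's formula, $q(y)=a_n+B_n(y-x_0)+O_P(h^3)$ with a nonrandom matrix $B_n$ and
$$a_n=\Psi(m(x_0;t^*))=\Psi(r_1(x_0),r_2(x_0))+O(h^2).$$
As $K$ reproduces affine functions, $q(x_0)$, $\tilde q(x_0)$ and their maximum all equal $a_n+O_P(h^3)$. Insert this and (6) into (8), and apply Proposition 2.3. ■

### 4.4 Asymptotic Normality

The limit law in Friederichs (2002, Theorem 4.2) follows from the same estimates.

**Theorem 4.5** *In the situation of Theorem 4.1b, with the unsmoothed rule, let the random term of $\hat s(x_0)$ in (6) be $o_P(n^{-1/4})$. Then there are nonrandom $b_n=b_{ASY}+O(n^{-1/3})$ such that $n^{5/12}(\hat b^{(6)}(x_0)-b_n)$ has a centred normal limit distribution.*

**Proof:** Let $h=n^{-1/12}$. By (12), $\hat t^{(5)}=\tau_n+O_P(h^2)$. So Lemma 2.2a gives
$$\hat r_j(x_0;h\hat t^{(5)})=m_j(x_0;\tau_n)+\xi_j(x_0;t^*)+o_P(n^{-1/4}).$$
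The vector $n^{1/4}\xi(x_0;t^*)$ is a linear combination of the errors with coefficients $O(h^5)$. By Lemma 2.2b its covariance matrix tends to $s(x_0)\Sigma(t^*)$, with $\Sigma$ as in (9). By Lyapunov's theorem it is asymptotically normal. Now apply the delta method to $(a,S)\mapsto\Phi(aa^{\mathsf T},S)$. This map sends $(m(x_0;\tau_n),S_n)$ to $\tau_n$, so the assertion holds with $b_n=n^{-1/6}\tau_n$. ■
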